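# Knowledge Base Embedding Properties: A Uniform Proof of Their Relationships

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that embed description logic knowledge bases into vector spaces are compared through properties such as completeness, entailment closure, faithfulness and full expressiveness. The main theorem of Bourgaux, Guimarães, Koudijs, Lacerda and Ozaki (2024) is a diagram of implications between these properties, parts of which collapse for finite languages. We give a shorter proof of both the diagram and the collapse. All the properties involved are instances of one condition with three parameters, and every unconditional arrow of the diagram just decreases these parameters.

## 1 Introduction

A knowledge base (KB) embedding represents both facts and conceptual knowledge by geometric objects (Gutiérrez-Basulto and Schockaert 2018; Kulmanov et al. 2019; Özçep, Leemhuis, and Wolter 2020; Xiong et al. 2022). Can every satisfiable KB be embedded? Does the embedding satisfy the consequences of the KB? Does it satisfy anything else? Bourgaux et al. (2024) formalize these questions as properties of embedding methods, building on the *faithfulness* of Özçep, Leemhuis, and Wolter (2020) and the *full expressiveness* of Kazemi and Poole (2018). Their Theorem 1 gives implications between the properties, and their Theorem 2 adds equivalences for finite languages.

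The original proof, the only one we know of, is elementary but proceeds by cases. It treats eight groups of arrows in turn, relies on three auxiliary propositions, and adds two constructions for finite languages.

We replace the cases by one observation: each property asks for embeddings that *agree with the KB on some set of axioms*. Agreement on a set implies agreement on its subsets, which yields all the unconditional arrows at once. The conditional ones, for empty TBoxes and for finite languages, also have a common reason, namely that the set in question is finite. The argument uses no earlier result and makes no assumption on the embeddings or their semantics. Our subject is these two general theorems. We do not reprove the separate analysis of individual methods by Bourgaux et al.

Sections 2 and 3 fix the definitions. Section 4 states the theorems and contains their entire proof. Section 5 locates soundness, which is not part of the diagram, with proofs in the appendix. Section 6 discusses related work.

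## 2 Basic Definitions

The setting of this section and the next is that of Bourgaux et al. (2024).

### 2.1 Description Logic Knowledge Bases

**Syntax.** Fix finite, pairwise disjoint sets of concept, role and individual names. We identify a description logic language $\mathcal L$ with its set of axioms. It is the union of a set $\mathcal L_{\rm ABox}$ of *assertions*, of the form $A(a)$ or $r(a,b)$, and a set $\mathcal L_{\rm TBox}$ of *TBox axioms*. The first set is always finite, while the second may be infinite. We put $\mathcal L_{\rm KB}=\mathcal L$ and let $Y$ range over $\{\mathrm{TBox},\mathrm{ABox},\mathrm{KB}\}$. TBoxes, ABoxes and KBs are the finite subsets of the respective $\mathcal L_Y$.

**Semantics.** Models, satisfiability and entailment $\mathcal K\models\alpha$ are the classical ones (Baader et al. 2017). An axiom $\alpha$ is *consistent with* $\mathcal K$ when $\mathcal K\cup\{\alpha\}$ is satisfiable. We use two standard facts.

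- **(F1)** A consequence of a satisfiable KB is consistent with it. Any model of the KB shows this.
- **(F2)** An ABox is satisfiable and entails no assertion outside itself. To see this, interpret the individual names by distinct elements and make only the listed assertions true.

### 2.2 Embeddings and Their Semantics

An *embedding method* $M$ is an algorithm, possibly randomized, that turns KBs into embeddings, that is, into assignments of geometric objects to names. Its outputs, over all inputs, are the *$M$-embeddings*. A *semantics* is an arbitrary relation $E\models_M\alpha$ between $M$-embeddings and axioms. We call $E$ an *$M$-model* of $\mathcal K$ if $E\models_M\alpha$ for all $\alpha\in\mathcal K$. From now on, we fix $\mathcal L$, $M$ and a semantics.

## 3 Embedding Method Properties

**Property 1 (Soundness and completeness).** $M$ is *sound* if only satisfiable KBs have $M$-models. It is *complete* if all satisfiable KBs have one.

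**Definition 1 (Entailment closure and faithfulness).** An $M$-model $E$ of a satisfiable KB $\mathcal K$ is

- *$Y$-entailed* ($\mathsf{Ent}_Y$) if it satisfies every $\alpha\in\mathcal L_Y$ that $\mathcal K$ entails;
- *strongly $Y$-faithful* ($\mathsf{Strong}_Y$) if every $\alpha\in\mathcal L_Y$ that it satisfies is entailed by $\mathcal K$;
- *weakly $Y$-faithful* ($\mathsf{Weak}_Y$) if every $\alpha\in\mathcal L_Y$ that it satisfies is consistent with $\mathcal K$.

We let $X$ range over $\{\mathsf{Ent},\mathsf{Strong},\mathsf{Weak}\}$.

**Property 2 (Ability).** $\exists X_Y$ holds if every satisfiable KB has an $M$-model with property $X_Y$.

Guarantees can be read in two ways. The wording of Property 5 of Bourgaux et al. refers to the embeddings that $M$ may produce for $\mathcal K$ (the *output reading*). Their introduction and appendix refer to all $M$-models of $\mathcal K$ (the *model reading*). We write $G(\mathcal K)$ for the chosen set of embeddings. Section 4 holds under either reading.

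**Property 3 (Guarantee).** $\forall X_Y$ holds if, for every satisfiable KB $\mathcal K$, the set $G(\mathcal K)$ is non-empty and consists of $M$-models of $\mathcal K$ with property $X_Y$.

**Property 4 (Full expressiveness).** $\mathsf{Full}_Y$ holds if, for every satisfiable KB $\mathcal K\subseteq\mathcal L_Y$ and every finite $N\subseteq\mathcal L_Y$ containing no consequence of $\mathcal K$, some $M$-model of $\mathcal K$ satisfies no member of $N$.

For $Y=\mathrm{ABox}$, the original definition lets $\mathcal K$ and $N$ be any two disjoint ABoxes. By (F2), this is the same condition.

## 4 Relationships Between Properties

### 4.1 A Common Form

**Definition 2 (Agreement).** Let $\mathcal K$ be a satisfiable KB and $S\subseteq\mathcal L$. An $M$-embedding $E$ *agrees with $\mathcal K$ on $S$* if it is an $M$-model of $\mathcal K$ and
$$E\models_M\alpha\iff\mathcal K\models\alpha\qquad\text{for all }\alpha\in S.$$
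Let $i\in\{1,2,3\}$ and $D\subseteq\mathcal L$, and let $F$ assign a set of axioms to each satisfiable KB. We write $[i,D,F]$ if the following holds for every satisfiable KB $\mathcal K\subseteq D$:

- ($i=3$) $G(\mathcal K)$ is non-empty and all its members agree with $\mathcal K$ on $F(\mathcal K)$;
- ($i=2$) some $M$-embedding agrees with $\mathcal K$ on $F(\mathcal K)$;
- ($i=1$) for each finite $S\subseteq F(\mathcal K)$, some $M$-embedding agrees with $\mathcal K$ on $S$.

This condition obeys two rules.

- **(R1)** $[i,D,F]$ remains true when $i$ is lowered, or $D$ or the sets $F(\mathcal K)$ are shrunk. Indeed, agreement passes to subsets, so each clause implies the next and survives shrinking $F$. A smaller $D$ leaves fewer KBs to consider.
- **(R2)** If all the sets $F(\mathcal K)$ are finite, then $[1,D,F]$ implies $[2,D,F]$. Indeed, take $S=F(\mathcal K)$.

The sets of axioms that we need are
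$$\begin{aligned}
\mathrm{Cl}_Y(\mathcal K)&=\{\alpha\in\mathcal L_Y\mid\mathcal K\models\alpha\},\\
\mathrm{Non}_Y(\mathcal K)&=\{\alpha\in\mathcal L_Y\mid\mathcal K\not\models\alpha\},\\
\mathrm{Inc}_Y(\mathcal K)&=\{\alpha\in\mathcal L_Y\mid\alpha\text{ is not consistent with }\mathcal K\}.
\end{aligned}$$
By (F1), $\mathrm{Inc}_Y(\mathcal K)\subseteq\mathrm{Non}_Y(\mathcal K)$.

| Property | $i$ | $D$ | $F$ |
|---|:-:|:-:|:-:|
| $\forall\mathsf{Ent}_Y$ / $\exists\mathsf{Ent}_Y$ | 3 / 2 | $\mathcal L$ | $\mathrm{Cl}_Y$ |
| $\forall\mathsf{Strong}_Y$ / $\exists\mathsf{Strong}_Y$ | 3 / 2 | $\mathcal L$ | $\mathrm{Non}_Y$ |
| $\forall\mathsf{Weak}_Y$ / $\exists\mathsf{Weak}_Y$ | 3 / 2 | $\mathcal L$ | $\mathrm{Inc}_Y$ |
| $\mathsf{Full}_Y$ | 1 | $\mathcal L_Y$ | $\mathrm{Non}_Y$ |
| Completeness | 1 | $\mathcal L$ | $\emptyset$ |

*Table 1: The 22 properties other than soundness.*

**Proposition 1.** *Each property in Table 1 is equivalent to the condition $[i,D,F]$ in its row.*

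*Proof.* An $M$-model of $\mathcal K$ agrees with $\mathcal K$ on a set of consequences iff it satisfies all of them, and on a set of non-consequences iff it satisfies none of them. With this substitution, each row is the definition of its property, in contrapositive form for the two faithfulness rows. ∎

### 4.2 The General Case

Bourgaux et al. state their theorems as diagrams (their Figures 1 and 3). We write out the families of arrows enumerated in their proofs, each in all its instances. Items (a)–(f) below are the unconditional arrows and (g) is the dashed arrow. Item (h) is their Proposition 2, which allows the diagrams to omit the KB guarantees.

**Theorem 1 (Bourgaux et al. 2024).** *For all $X$, all $Y$ and $Q\in\{\forall,\exists\}$:*

- (a) *$\forall X_Y$ implies $\exists X_Y$;*
- (b) *$Q\,\mathsf{Strong}_Y$ implies $Q\,\mathsf{Weak}_Y$;*
- (c) *$QX_{\rm KB}$ implies $QX_Y$;*
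- (d) *$\exists\mathsf{Strong}_Y$ implies $\mathsf{Full}_Y$;*
- (e) *$\mathsf{Full}_{\rm KB}$ implies $\mathsf{Full}_Y$;*
- (f) *each of $QX_Y$ and $\mathsf{Full}_{\rm KB}$ implies completeness;*
- (g) *$\mathsf{Full}_{\rm ABox}$ implies $\exists\mathsf{Strong}_{\rm ABox}$ restricted to KBs with an empty TBox;*
- (h) *$\forall X_{\rm TBox}$ and $\forall X_{\rm ABox}$ together imply $\forall X_{\rm KB}$.*

*Proof.* In (a)–(f), each parameter of the conclusion in Table 1 is at most, or is contained in, that of the premise. So (R1) applies. Item (g) is (R2) applied to $[1,\mathcal L_{\rm ABox},\mathrm{Non}_{\rm ABox}]$, since $\mathcal L_{\rm ABox}$ is finite. Item (h) holds because an embedding that agrees with $\mathcal K$ on two sets agrees with it on their union. ∎

### 4.3 Finite Languages

The last sentence of the next statement, together with Theorem 1, is Theorem 2 of Bourgaux et al. The first sentence is slightly more general, as it applies to $Y=\mathrm{ABox}$ in every language.

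**Theorem 2.** *If $\mathcal L_Y$ is finite, then completeness implies $\exists\mathsf{Ent}_Y$, and $\mathsf{Full}_{\rm KB}$ implies $\exists\mathsf{Strong}_Y$. If $\mathcal L$ is finite, then completeness is equivalent to each of the three properties $\exists\mathsf{Ent}_Y$, and $\mathsf{Full}_{\rm KB}$ is equivalent to $\exists\mathsf{Strong}_{\rm KB}$.*

*Proof.* Adding finitely many consequences to a satisfiable KB gives a satisfiable KB, so completeness implies $[1,\mathcal L,\mathrm{Cl}_Y]$. By (R1), $\mathsf{Full}_{\rm KB}$ implies $[1,\mathcal L,\mathrm{Non}_Y]$. Now apply (R2) to both. The converses are items (f) and (d) of Theorem 1. ∎

The finiteness assumption cannot be dropped. In the following example, an embedding *stores* a finite set of axioms if it maps every name to a number encoding that set, and the semantics makes exactly those axioms true.

**Example 1.** The language $\mathcal{ALC}$ has infinitely many valid axioms $C\sqsubseteq C$ and infinitely many unsatisfiable axioms $\top\sqsubseteq C\sqcap\neg C$. On input $\mathcal K$, let $M$ pick any axiom $\beta$ of the second kind and store $\mathcal K\cup\{\beta\}$. Since $\beta$ can avoid any finite set $N$, the method has $\mathsf{Full}_{\rm KB}$ and is thus complete. However, each $M$-embedding misses a valid TBox axiom and satisfies an unsatisfiable one. So $\exists\mathsf{Ent}_{\rm TBox}$ and $\exists\mathsf{Strong}_{\rm TBox}$ both fail.

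## 5 Soundness and Weak Faithfulness

The caption of Figure 1 of Bourgaux et al. describes soundness, without proof, as incomparable with the other properties. Whether this holds depends on how guarantees are read.

**Proposition 2.** *Let $\mathcal L$ be finite and contain $A(a)$ and $A\sqsubseteq\bot$. Under the output reading, soundness neither implies nor is implied by any property in Table 1.*

**Proposition 3.** *Under the model reading, the following are equivalent: (i) $M$ is sound and complete; (ii) $\forall\mathsf{Weak}_{\rm KB}$; (iii) $\forall\mathsf{Weak}_{\rm TBox}$.*

*Remark 1.* Table 4 of Bourgaux et al. leaves open whether al-cone models have $\forall\mathsf{Weak}_{\rm TBox}$ for rank-restricted $\mathcal{ALC}$. It records them as sound and complete, following Özçep, Leemhuis, and Wolter (2020). Given these two entries, which we have not reproved, Proposition 3 answers the question positively under the model reading.

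## 6 Conclusion and Perspectives

We derived the relationships between embedding method properties from one table and two rules. The table also explains the finite case: completeness and full KB-expressiveness are the versions of $\exists\mathsf{Ent}_{\rm KB}$ and $\exists\mathsf{Strong}_{\rm KB}$ that consider finitely many axioms at a time.

Our contribution to the proof is the common form $[i,D,F]$, and its ingredients have precedents. The use of (F1) and (F2) comes from the proofs of Bourgaux et al. (2024), as does the idea of adding all consequences, or excluding all non-consequences, in a finite language. Agreement on *all* axioms is the familiar canonical model condition. It appears in their Proposition 1 and underlies the faithful embeddings of Lacerda, Ozaki, and Guimarães (2023) and Lourenço et al. (2026). Sorting axioms by their status with respect to a KB is also standard. Mashkova and Hoehndorf (2026) use it to obtain a different hierarchy, which concerns rankings of axioms.

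Bourgaux et al. suggest extending their properties to queries. Rules (R1) and (R2) never inspect the form of a sentence, so they would apply unchanged to sets of Boolean queries, once the semantics evaluates them.

## A Proofs for Section 5

*Proof of Proposition 2.* Consider the method that always stores the empty set. It is sound, because only the empty KB has an $M$-model. It has no property in Table 1, because each of them requires an $M$-model of at least one of the satisfiable KBs $\{A(a)\}$ and $\{A\sqsubseteq\bot\}$.

Next consider the method that stores $\{\alpha\in\mathcal L\mid\mathcal K\models\alpha\}$ on input $\mathcal K$. It is computable because there are only finitely many KBs. For satisfiable $\mathcal K$, its output agrees with $\mathcal K$ on all of $\mathcal L$, so by (R1) it has every property in Table 1. It is not sound, because its output on the unsatisfiable KB $\{A(a),A\sqsubseteq\bot\}$ is an $M$-model of that KB. ∎

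*Proof of Proposition 3.* Assume (i) and let $\mathcal K$ be satisfiable. By completeness, $G(\mathcal K)$ is non-empty. If $E\in G(\mathcal K)$ and $E\models_M\alpha$, then $E$ is an $M$-model of $\mathcal K\cup\{\alpha\}$, which is therefore satisfiable by soundness. This proves (ii). By Theorem 1(c), (ii) implies (iii).

Assume (iii). Then $M$ is complete by Theorem 1(f). Let $E$ be an $M$-model of a KB with ABox $\mathcal A$ and TBox $\{\alpha_1,\dots,\alpha_n\}$, and put $\mathcal K_j=\mathcal A\cup\{\alpha_1,\dots,\alpha_j\}$. By (F2), $\mathcal K_0$ is satisfiable. If $\mathcal K_j$ is satisfiable and $j<n$, then $E\in G(\mathcal K_j)$ and $E\models_M\alpha_{j+1}$, so $\mathcal K_{j+1}$ is satisfiable by (iii). By induction $\mathcal K_n$ is satisfiable, and so $M$ is sound. ∎
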